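\documentclass[12pt,3p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem*{AssA}{Assumption 1.A}
\newtheorem*{AssB}{Assumption 1.B}
\newtheorem*{AssC}{Assumption 2}
\newtheorem*{Hypo}{Hypotheses}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lemma}{Lemma}
\newtheorem{Algorithm}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\ep}{\epsilon}
\newcommand{\bep}{\bm{\epsilon}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bX}{\bm{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
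\newcommand{\RR}{\mathbb{R}}
\newcommand{\VR}{\mathit{VR}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}
\title{An exact bootstrap for seasonal unit roots in Gaussian periodic autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Seasonal unit root tests are usually justified by limit theorems that hold the untested roots fixed. Under periodic variation this can mislead: over quarterly Gaussian periodic autoregressions of order two, the size of the augmented HEGY test for the root at $1$ tends to one. This paper introduces a seasonal bridge bootstrap, which keeps the ends of the blocks and randomly rotates the rest. In a Gaussian periodic autoregression with a known bound on the order, it turns any statistic into a test whose null rejection probability equals the nominal level in finite samples. This holds for any set of seasonal roots, whether the other roots are stable, unit or explosive. When the other roots are stable, and the block length and the numbers of blocks and replicates grow, exactness costs no local power for statistics with Brownian limits, and the Gaussian power envelope is attained at any chosen alternative. A special case is an exact augmented Dickey--Fuller test. With a variance ratio statistic and one extra year of lags, the test is consistent against every fixed alternative in the Gaussian model. For independent non-Gaussian innovations with bounded fourth moments and Fisher information, the level error of this variance ratio test with $N$ blocks of $m$ years is at most $CN/\sqrt m$, where $C$ does not depend on the autoregressive coefficients.
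\end{abstract}
\end{frontmatter}

\section{Introduction}
A seasonal time series can have a stochastic trend at each seasonal frequency, and the choice of a differencing filter depends on which of these trends are present. The usual tool for this choice is the HEGY test of \cite{hegy}. Its attraction is that one root can be examined without a prior decision about the others.

The dynamics of a seasonal series may also change with the season. Unit root tests for periodic autoregressions are developed in \cite{franses,bfh,ghl}, and the HEGY test under seasonal heteroscedasticity is studied in \cite{bt01,bt04,cst}. For general periodic variation, Zou and Politis \cite{zp} find that the augmented HEGY $t$-statistics for the real roots keep their Dickey--Fuller limits, whereas the limits of the $F$-statistics involve nuisance parameters. They propose a seasonal iid bootstrap and a seasonal block bootstrap. Their results are first order and hold the other roots fixed, and they leave higher-order accuracy and consistency under the alternatives as conjectures. Some of their simulations show size distortions that appear when nuisance roots are added.

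Is there a test of given seasonal roots whose level depends neither on the periodic variation nor on the other roots, and how much power must it give up? We know of no satisfactory answer even without periodic variation. Exact similar tests are available for first-order autoregressions \cite{kp,andrews} and for hypotheses that specify all lag coefficients \cite{kd}. When some lag coefficients are unknown, finite-sample validity has been obtained through bounds or maximization over nuisance parameters \cite{kd,dufour}, which can be conservative, or through two-sided autoregressions fitted to parts of the sample \cite{dt}. The uniform results of \cite{mikusheva,hd} are asymptotic and restrict the configuration of the roots.

This paper first shows that the question matters. A nuisance root close to $-1$, combined with periodic variation, can bring the null rejection probability of the HEGY test for the root at $1$ arbitrarily close to one. It then constructs a \emph{seasonal bridge bootstrap} for periodic autoregressions of order at most $p$, with $p$ known, and proves four properties.
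\begin{enumerate}
\item With Gaussian innovations, the test is exactly similar, for every statistic and all values of the nuisance coefficients, variances and initial observations (Theorem \ref{th:exact}).
\item With independent innovations that have bounded fourth moments and Fisher information, a test based on the ends of $N$ blocks of $m$ years has level error at most $CN/\sqrt m$. The bound is uniform over all nuisance coefficients (Theorem \ref{th:robust}).
\item One such test, a variance ratio test, is consistent as $N\to\infty$ against every fixed Gaussian alternative whose order is at least one year below $p$ (Theorem \ref{th:consistent}).
\item With Gaussian innovations, stable nuisance roots and $N,m\to\infty$, a statistic with a continuously distributed Brownian limit keeps its full local power as the number of replicates grows. In particular, an exact test attains the power envelope at any chosen alternative. If the series is integrated of order one and has nuisance seasonal unit roots, an exact test still has nontrivial power at distance $1/n$ from the null, $n$ being the sample size (Theorem \ref{th:power}).
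\end{enumerate}

The construction combines two known ideas. Stretches of a Markov process are independent given the values that separate them; this property is used for exact inference in \cite{ogawara,dt} and for conditional knockoffs in \cite{hj}. Gaussian regression residuals can be rotated without changing their law \cite{langsrud}; this device yields co-sufficient samples for Gaussian graphical models in \cite{lin}. Here they are applied to long blocks of the series filtered by the null hypothesis. The block ends then record whatever nuisance trends are present, so that the test conditions on them without a pretest, in the spirit of \cite{jm}. Exactness follows quickly from the construction. Most of the work concerns power and non-Gaussian innovations, and the key step for the latter is a bound on the influence of a single shock that holds for all autoregressive coefficients (Lemma \ref{le:flat}).

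Section \ref{sec:model} gives the model and the hypotheses. Section \ref{sec:hegy} treats the HEGY test near a nuisance root. Section \ref{sec:bridge} describes the bootstrap and states its properties, and Section \ref{sec:end} concludes. Proofs are in the Appendix.

\section{Periodic autoregressions}\label{sec:model}
Fix a period $S\ge1$ and an order $p\ge 1$. The observations $Y_{1-p},\dots,Y_n$ satisfy
\begin{equation}\label{eq:model}
a_\tau(L)Y_\tau=\sigma_\tau\ep_\tau,\qquad \tau=1,\dots,n.
\end{equation}
Here $L$ is the lag operator, $a_\tau$ is a real polynomial of degree at most $p$ with $a_\tau(0)=1$, $\sigma_\tau>0$, and $(a_{\tau+S},\sigma_{\tau+S})=(a_\tau,\sigma_\tau)$. The initial values $Y_{1-p},\dots,Y_0$ are arbitrary and independent of the innovations; we condition on them. The sample consists of $N>2p$ blocks of $m$ years. Thus the block length is $b=mS$, the number of years is $T=Nm$, and $n=Nb$. We require $b\ge p$. Surplus observations can be discarded from the start of the sample. Both $|\cdot|$ and $\|\cdot\|$ denote Euclidean norms.

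\begin{AssA}
The $\ep_\tau$ are independent standard normal variables.
\end{AssA}
\begin{AssB}
The $\ep_\tau$ are independent with mean zero and variance one. For some $\kappa<\infty$, each has $E\ep_\tau^4\le\kappa$ and an absolutely continuous density $f_\tau$ with $\int (f_\tau')^2/f_\tau\le\kappa$.
\end{AssB}
Assumption 1.B allows skewness, different laws in different seasons, and Student distributions with more than four degrees of freedom.

\begin{Hypo}
Let $\delta(z)$ be a real divisor of $1-z^S$ with $\delta(0)=1$ and degree $d$, $1\le d\le p$. We test
\[
H_0:\quad \delta \text{ divides } a_\tau \text{ for every }\tau
\]
against its complement.
\end{Hypo}
For $S=4$, the polynomials $1-z$, $1+z$, $1+z^2$ and their products give the seven null hypotheses of \cite{zp}. For $S=1$, $H_0$ is the null hypothesis of the augmented Dickey--Fuller (ADF) test.

Put $q=p-d$ and $X_\tau=\delta(L)Y_\tau$. Under $H_0$ we have $a_\tau=\phi_\tau\delta$ and
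\begin{equation}\label{eq:null}
\phi_\tau(L)X_\tau=\sigma_\tau\ep_\tau,
\end{equation}
where $\phi_\tau$ has degree at most $q$. The roots of $\phi_\tau$ are unrestricted.

The state at the end of year $t$ is
\[
\xi_t=(Y_{tS-d+1},\dots,Y_{tS},\;X_{tS-q+1},\dots,X_{tS})'.
\]
It is an invertible linear transformation of $(Y_{tS-p+1},\dots,Y_{tS})'$. With $\bep_t=(\ep_{(t-1)S+1},\dots,\ep_{tS})'$, model \eqref{eq:model} therefore gives $\xi_t=F\xi_{t-1}+G\bep_t$ for constant matrices $F$ and $G$. Every solution of $\delta(L)y=0$ has period $S$. Together with \eqref{eq:null}, this shows that under $H_0$
\begin{equation}\label{eq:F}
F=\begin{pmatrix}I_d&F_{12}\\0&F_{22}\end{pmatrix},\qquad G=\begin{pmatrix}G_1\\G_2\end{pmatrix}.
\end{equation}
We call the eigenvalues of $F_{22}$ the \emph{nuisance roots} at the yearly level, and call them stable if they lie inside the unit circle. At the end of block $j=0,\dots,N$, write $\xi_{jm}=(U_j',K_j')'$. We call $U_j\in\RR^d$ the \emph{level} and $K_j\in\RR^q$ the \emph{knot}.

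The last assumption is used only in the study of local power.
\begin{AssC}
The coefficients, variances and initial values do not change with $n$, $H_0$ holds, and $F^k$ converges as $k\to\infty$.
\end{AssC}
Under Assumption 2 the yearly state is integrated of order one. Let $r\ge0$ be the multiplicity of $1$ as an eigenvalue of $F_{22}$. It counts the nuisance stochastic trends, which may come from other seasonal unit roots or from periodic integration. The nuisance roots are stable exactly when $r=0$.

\section{Augmented HEGY test near a nuisance root}\label{sec:hegy}
For quarterly data, the augmented HEGY regression is
\begin{equation}\label{eq:hegy}
(1-L^4)Y_\tau=\sum_{j=1}^4\hat\pi_jY_{j,\tau-1}+\sum_{i=1}^k\hat\psi_i(1-L^4)Y_{\tau-i}+\text{residual},\qquad k<\tau\le n,
\end{equation}
where $Y_{1,\tau}=(1+L)(1+L^2)Y_\tau$, $Y_{2,\tau}=-(1-L)(1+L^2)Y_\tau$, $Y_{4,\tau}=-(1-L^2)Y_\tau$ and $Y_{3,\tau}=Y_{4,\tau-1}$. The root at $1$ is rejected when the $t$-statistic $t_1$ of $\hat\pi_1$ falls below a critical value $\hat c_n$. Consider the models
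\begin{equation}\label{eq:example}
(1-L)(1+\rho L)Y_\tau=\ep_\tau\quad(\tau\text{ odd}),\qquad
(1-L)(1+L)Y_\tau=\sigma\ep_\tau\quad(\tau\text{ even}),
\end{equation}
with $Y_\tau=0$ for $\tau\le0$. All of them have the root at $1$ in every season.

\begin{Prop}\label{pr:hegy}
Let Assumption 1.A hold and $k=o(n^{1/2})$. Suppose that when $\rho=1$, for every $\sigma>0$, $\hat c_n$ converges in probability to the Dickey--Fuller critical value. Then for every $\eta>0$ there are $\sigma,c>0$ such that, under \eqref{eq:example} with $\rho=1-2c/n$,
\[
\liminf_{n\to\infty}P(t_1<\hat c_n)\ge1-\eta .
\]
Hence the size of the test over Gaussian periodic autoregressions of order two tends to one.
\end{Prop}

\begin{Remark}
The proposition covers tabulated critical values and every bootstrap that is consistent at $\rho=1$ in the pointwise sense of \cite{zp}. It does not contradict pointwise validity. The failure resembles that of cointegration methods under near unit roots \cite{elliott}.
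\end{Remark}

\begin{Remark}
In \cite{zp} all seasons have the same roots on the unit circle. To meet this requirement, replace the factor $1+L$ in \eqref{eq:example} by $1+\rho_n'L$ with $\rho_n'<1$. For each $n$ the rejection probability is continuous in $\rho_n'$, so the conclusion persists if $\rho_n'\to1$ fast enough.
\end{Remark}

\section{Seasonal bridge bootstrap test}\label{sec:bridge}
\subsection{Seasonal bridge bootstrap algorithm}
Let $\cT$ be any statistic whose large values speak against $H_0$, for example $-t_1$ or a HEGY $F$-statistic. Choose a nominal level $\alpha\in(0,1)$ and a number of replicates $B$ such that $\alpha(B+1)$ is an integer.

\begin{Algorithm}\label{alg}
Step 1: compute $\cT$ from the data, and form $X_\tau=\delta(L)Y_\tau$.

\smallskip\noindent
Step 2: let $\bX$ be the $N\times b$ matrix with $j$th row $(X_{(j-1)b+1},\dots,X_{jb})$, and let $\bH$ be the $N\times2q$ matrix with $j$th row $(K_{j-1}',K_j')$.

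\smallskip\noindent
Step 3: draw $R$ from the uniform (Haar) distribution on the group
\[
\cO=\{R\in\RR^{N\times N}:\ R'R=I_N,\ R\bH=\bH\}.
\]
Step 4: read $R\bX$ row by row as $X_1^*,\dots,X_n^*$, and solve $\delta(L)Y^*_\tau=X^*_\tau$ from the observed initial values.

\smallskip\noindent
Step 5: compute the statistic from $\{Y_\tau^*\}$ and call it $\cT^*$.

\smallskip\noindent
Step 6: carry out steps 3--5 independently $B$ times. Reject $H_0$ if $\cT$ is among the $\alpha(B+1)$ largest of $\cT,\cT_1^*,\dots,\cT_B^*$, with ties broken at random.
\end{Algorithm}

Let $P_H$ be the orthogonal projection on the column space of $\bH$, and $M=I_N-P_H$. Then $R\bX=P_H\bX+RM\bX$. In words, each block is regressed on the knots at its two ends, and the residuals are rotated across blocks. The last $q$ columns of $\bX$ are columns of $\bH$, so each replicate passes through the observed knots. No fitted autoregression is iterated.

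We pay particular attention to one statistic. Let $\bU$ and $\bD$ be the $N\times d$ matrices with $j$th rows $U_j'$ and $(U_j-U_{j-1})'$, and define
\begin{equation}\label{eq:vr}
\VR=N\tr\{(\bU'M\bU)^{-1}\bD'M\bD\},
\end{equation}
with $\VR=\infty$ if the inverse does not exist. This is a block version of the variance ratio statistics of \cite{po,stock}.

\subsection{Exactness of seasonal bridge bootstrap}
\begin{Theo}\label{th:exact}
Let Assumption 1.A and $H_0$ hold. For every statistic $\cT$, Algorithm \ref{alg} rejects with probability exactly $\alpha$, whatever the values of $\phi_\tau$, $\sigma_\tau$ and the initial observations.
\end{Theo}

\begin{Remark}
A mean annihilated by $\delta(L)$ is absorbed in the initial values. If seasonal intercepts and seasonal linear trends are added to \eqref{eq:null}, the theorem and its proof remain valid after the columns $(1)_{j\le N}$ and $(j)_{j\le N}$ are appended to $\bH$.
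\end{Remark}

\begin{Remark}
The proof does not use the fact that $\delta$ divides $1-z^S$. For $S=1$, inverting the tests with $\delta(z)=1-\lambda z$ gives a confidence set that covers each real characteristic root of a Gaussian AR$(p)$ process with probability exactly $1-\alpha$.
\end{Remark}

\begin{Remark}
Suppose that the innovations are Gaussian but the right side of \eqref{eq:null} contains an omitted term $g_\tau$, determined before time $\tau$. By the chain rule and convexity, the Kullback--Leibler divergence from the model without this term is at most $\frac12\sum_\tau Eg_\tau^2/\sigma_\tau^2$. By Pinsker's inequality, the level error is at most $\frac12(\sum_\tau Eg_\tau^2/\sigma_\tau^2)^{1/2}$. Thus, for an infinite-order autoregression with geometrically decaying coefficients and polynomially growing second moments, the error vanishes when $p$ is a large multiple of $\log n$.
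\end{Remark}

Without normality the test need not be exact. For statistics computed from the block ends, however, its error has a bound in which the nuisance parameters do not appear.

\begin{Theo}\label{th:robust}
Let Assumption 1.B and $H_0$ hold, and let $\cT$ be a function of $(U_j,K_j)_{0\le j\le N}$, such as $\VR$. There is a constant $C$, depending only on $p$ and $\kappa$, such that
\[
|P(\text{Algorithm \ref{alg} rejects})-\alpha|\le \frac{CN}{\sqrt m}
\]
for all $\phi_\tau$, all $\sigma_\tau$ and all initial observations.
\end{Theo}

\begin{Remark}
For fixed $S$ and $p$, the bound tends to zero if $N=o(n^{1/3})$. The coefficients need not lie in a compact set, and the nuisance roots may be repeated, explosive or arbitrarily close to the tested ones. We have not tried to optimize the constant or the rate.
\end{Remark}

\subsection{Consistency against fixed alternatives}
The complement of $H_0$ contains more than stationary processes. It includes periodically integrated processes, for which the augmented HEGY statistics do not diverge \cite{do}. The variance ratio test detects all of these alternatives when $p$ exceeds the true order by one year.

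\begin{Theo}\label{th:consistent}
Let Assumption 1.A hold. Let $a_\tau$ and $\sigma_\tau$ be fixed, with $\deg a_\tau\le p-S$ for all $\tau$, and suppose that $H_0$ is false. If $B$ is fixed and $N\to\infty$, with any block lengths $b\ge p$, then Algorithm \ref{alg} with $\cT=\VR$ rejects with probability tending to one.
\end{Theo}

\subsection{Local power of seasonal bridge bootstrap}
Let $P_n$ be a null model satisfying Assumptions 1.A and 2. Let $Q_n$ be the model with $a_\tau$ replaced by $a_\tau+h_\tau/T$. Here the $h_\tau$ are fixed real polynomials of degree at most $p$, periodic in $\tau$, with $h_\tau(0)=0$ and not all divisible by $\delta$. Put $\Lambda_n=\log(dQ_n/dP_n)$ and
\[
w_n(t)=T^{-1/2}\sum_{i\le Tt}\bep_i,\qquad 0\le t\le1,
\]
where from now on $\ep_\tau=a_\tau(L)Y_\tau/\sigma_\tau$ is computed with the coefficients of $P_n$. Let $w_n^{(i)}$ be the same process computed from the $i$th replicate.

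Let $W$ be an $S$-dimensional standard Brownian motion. The row space $\cS$ of $\lim_kF_{22}^kG_2$ has dimension $r$; see \ref{app:power}. Write $W_\parallel$ and $W_\perp$ for the coordinates of $W$ in orthonormal bases of $\cS$ and $\cS^\perp$. Thus $W_\parallel$ drives the nuisance trends. Let $\cG$ be the $\sigma$-field generated by $W_\parallel$ and $\int_0^1W_\parallel\,dW_\perp'$.

\begin{Prop}\label{pr:fclt}
Let Assumptions 1.A and 2 hold, let $B$ be fixed, and let $N,m\to\infty$. Under $P_n$,
\[
(w_n,w_n^{(1)},\dots,w_n^{(B)})\Rightarrow(W,W^{(1)},\dots,W^{(B)}),
\]
where the $B+1$ limit processes are independent and identically distributed given $\cG$. If $r=0$, they are independent standard Brownian motions.
\end{Prop}

Call a statistic \emph{regular with limit} $\Psi$ if $(w_n,\cT)\Rightarrow(W,\Psi(W))$ under $P_n$ for a measurable real functional $\Psi$. The usual null limit theorems for the ADF and HEGY statistics, and for the statistics of \cite{ers}, are of this form. Let $P^\circ$ denote probability given the data.

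\begin{Theo}\label{th:power}
Let Assumptions 1.A and 2 hold, and let $N,m\to\infty$.
\begin{enumerate}
\item[(i)] Let $r=0$, and let $\cT$ be regular with a limit $\Psi(W)$ that has a continuous distribution and $(1-\alpha)$-quantile $c_\alpha$. Under both $P_n$ and $Q_n$,
\[
\sup_x|P^\circ(\cT^*\le x)-P(\Psi(W)\le x)|\stackrel{p}{\to}0 .
\]
If also $B\to\infty$, then under both $P_n$ and $Q_n$ the probability that Algorithm \ref{alg} disagrees with the test $1\{\cT>c_\alpha\}$ tends to zero.
\item[(ii)] Let $r=0$ and $B\to\infty$. With $\cT=\Lambda_n$, Algorithm \ref{alg} has the same limiting power under $Q_n$ as the most powerful level $\alpha$ test of $P_n$ against $Q_n$.
\item[(iii)] For any $r$ and fixed $B$, with $\cT=\Lambda_n$, the limiting power under $Q_n$ is strictly greater than $\alpha$.
\item[(iv)] For any $r$, $\VR$ is regular with limit $\tr\{(\int_0^1\tilde V\tilde V')^{-1}\}$. Here $V$ is a $d$-dimensional standard Brownian motion that is a linear function of $W_\perp$, and $\tilde V$ is its residual after projection on $W_\parallel$ in $L^2[0,1]$.
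\end{enumerate}
\end{Theo}

\begin{Remark}
For $S=1$, Theorem \ref{th:exact} and part (i) give an ADF test that is exact over the whole Gaussian AR$(p)$ null hypothesis and has the usual local power when the other roots are stable. For $r=0$ the limit in (iv) depends only on $d$, so $\VR$ is asymptotically pivotal for joint hypotheses as well. If moreover $d=1$, the limit is $1/\int V^2$, which corresponds to the modified Sargan--Bhargava test of \cite{stock}.
\end{Remark}

\begin{Remark}
The benchmark in (ii) knows all nuisance parameters, but the exact test does not need them. Replace $\phi_\tau$ and $\sigma_\tau$ in formula \eqref{eq:lr} for $\Lambda_n$ by their least squares estimates from \eqref{eq:null}. When $r=0$, the estimation errors are $O_p(T^{-1/2})$ and the season-wise sums $T^{-1}\sum X_{\tau-j}h_\tau(L)Y_\tau$ are $O_p(1)$. So $\Lambda_n$ changes by $o_p(1)$, and (i) applies to the feasible statistic.
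\end{Remark}

\begin{Remark}
Part (i) cannot extend to $r>0$. The models of Proposition \ref{pr:hegy} are contiguous to the one with $\rho=1$. Any test that agrees asymptotically with the HEGY test at $\rho=1$, for every $\sigma$, therefore also has size tending to one.
\end{Remark}

\section{Conclusion}\label{sec:end}
In a Gaussian periodic autoregression of bounded order, any set of seasonal unit roots can be tested exactly without knowledge of the other roots, and no local power is lost when those roots are stable. With one extra year of lags, $N\to\infty$ and $N=o(n^{1/3})$, the variance ratio test is at once exact and consistent in the Gaussian model, and uniformly asymptotically similar under Assumption 1.B.

These results assume independent innovations, whereas the pointwise theory of \cite{zp} allows dependent ones. We have not determined the power envelope in the presence of nuisance unit roots, or the power under non-Gaussian innovations. No simulations are reported, and the choice of block length in small samples remains to be studied.

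\appendix
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}
\bigskip
\begin{center}{\bfseries Appendix}\end{center}
The results of Section \ref{sec:bridge} are proved in order. Proposition \ref{pr:hegy} comes last because its proof uses Lemma \ref{le:lr}. Integrals without limits are over $[0,1]$.

\section{Proof of Theorem \ref{th:exact}.}\label{app:exact}
Let $\bE$ be the $N\times b$ matrix whose $j$th row holds the innovations of block $j$. Identify a vector in $\RR^b$ with a sequence $(u_0,\dots,u_{m-1})$ in $\RR^S$, where $u_k$ belongs to the year that lies $k$ years before the last year of the block. We have
\begin{equation}\label{eq:block}
\xi_{jm}=F^m\xi_{(j-1)m}+\sum_{k=0}^{m-1}F^kG\bep_{jm-k}.
\end{equation}
Define two subspaces of $\RR^b$ by
\[
\cE=\{(G'F'^ky)_{k<m}:y\in\RR^p\},\qquad
\cE_0=\{(G_2'F_{22}'^ky)_{k<m}:y\in\RR^q\}.
\]
By \eqref{eq:F}, $\cE_0$ is the part of $\cE$ that corresponds to $\{0\}\times\RR^q$. Given the earlier innovations, the last $p$ innovations of a block are mapped one-to-one to its final state. Hence both parametrizations are injective, $\dim\cE=p$ and $\dim\cE_0=q$. Let the columns of $O_0$ and $O_1$ be orthonormal bases of $\cE_0$ and $\cE\cap\cE_0^\perp$, and let $\Pi=O_0O_0'$.

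\begin{Lemma}\label{le:structure}
For any data, the replicate generated by $R$ has the same knots as the data, and its matrix of level increments is $R\bD$. Under $H_0$, moreover:
\begin{enumerate}
\item[(a)] $\bH$ and $\bE O_0$ determine each other, and the column space of $\bH$ is spanned by its first $q$ columns and the columns of $\bE O_0$;
\item[(b)] $\bD=\bH\Gamma_1+\bE O_1\Gamma_2$ for constant matrices $\Gamma_1,\Gamma_2$;
\item[(c)] the innovation matrix of the replicate is $R\bE$.
\end{enumerate}
\end{Lemma}
\begin{proof}
The knots are preserved because $R$ fixes the last $q$ columns of $\bX$. Solutions of $\delta(L)y=0$ have period $S$, so $U_j-U_{j-1}$ is a linear function of the $j$th row of $\bX$, the same for all $j$. This gives $R\bD$. By \eqref{eq:F} and \eqref{eq:block}, $K_j-F_{22}^mK_{j-1}$ is a fixed invertible linear transformation of the $j$th row of $\bE O_0$, which gives (a). Likewise, $U_j-U_{j-1}$ is a fixed linear function of $K_{j-1}$ and the $j$th rows of $\bE O_0$ and $\bE O_1$, which with (a) gives (b). Finally, $b$ is a multiple of $S$, so \eqref{eq:null} gives $\bE=\bH\Gamma_3+\bX\Gamma_4$ with constant matrices. For the replicate this expression equals $\bH\Gamma_3+R\bX\Gamma_4=R\bE$.
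\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
Condition on $\bE O_0$. This fixes $\bH$ and $\cO$. The matrix $\bE(I-\Pi)$ is independent of $\bE O_0$ and has iid centered Gaussian rows, so its law is invariant under left multiplication by orthogonal matrices. For $R\in\cO$, Lemma \ref{le:structure}(a) gives $R\bE=\bE\Pi+R\bE(I-\Pi)$. The conditional law of $\bE$ is therefore invariant under $\cO$.

Let $R_1,\dots,R_B$ be the matrices drawn by the algorithm, and let $R_0$ be one more independent draw. Then $(\bE,R_1\bE,\dots,R_B\bE)$ has the same law as $(R_0\bE,R_1R_0\bE,\dots,R_BR_0\bE)$. The matrices $R_0,R_1R_0,\dots,R_BR_0$ are conditionally iid and independent of $\bE$, so this law is exchangeable. A series is a fixed function of its innovation matrix. By Lemma \ref{le:structure}(c), $\cT,\cT_1^*,\dots,\cT_B^*$ are exchangeable, and the randomized rank of $\cT$ is uniform.
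\end{proof}

\section{Proof of Theorem \ref{th:robust}.}
The first lemma says that the part of a level increment not explained by the knots is spread over the whole block, whatever the roots. The second lemma turns this into approximate normality given the knots, which may themselves be far from normal.

\begin{Lemma}\label{le:flat}
Under $H_0$, there is a constant $C_q$, depending only on $q$, such that every $e\in\cE\cap\cE_0^\perp$ satisfies $\max_{k<m}|e_k|^2\le C_q\|e\|^2/m$.
\end{Lemma}
\begin{proof}
Fix $m$. Under small changes of the matrix $F_{22}$, the space $\cE$ keeps dimension $p$ and $\cE\cap\cE_0^\perp$ changes continuously. We may therefore assume that the eigenvalues $\lambda_1,\dots,\lambda_q$ of $F_{22}$ satisfy
\begin{equation}\label{eq:generic}
\lambda_i\ne0,\qquad \lambda_i\ne\lambda_l\ \ (i\ne l),\qquad \lambda_i\bar\lambda_l\ne1\ \ (\text{all }i,l).
\end{equation}
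Then $\RR^p=\ker(F'-I)\oplus(\{0\}\times\RR^q)$. So, for some $v_0,\dots,v_q\in\mathbb C^S$, $e$ is the residual of the constant sequence $(v_0)_{k<m}$ after projection on the sequences $(v_i\lambda_i^k)_{k<m}$, $1\le i\le q$. We prove the bound for all complex residuals of this form. It is trivial if $m\le q$, so let $m\ge q+1$.

\emph{Step 1: all $|\lambda_i|\le1$.} Put $\lambda_0=1$. Write $e_k=\sum_{i=0}^q\beta_iv_i\lambda_i^k$, use this formula to define $e_k$ for every $k\ge0$, and let $s_k=\sum_{l<k}|e_l|^2$. For $k\ge q+1$, let $\ell=\lfloor k/(q+1)\rfloor$ and define $\omega_1,\dots,\omega_k$ by
\[
1-\sum_{l=1}^k\omega_lz^l=\prod_{i=0}^q\Big(1-\frac1\ell\sum_{l=1}^{\ell}\lambda_i^lz^l\Big).
\]
This polynomial vanishes at every $1/\lambda_i$, so $e_k=\sum_{l=1}^k\omega_le_{k-l}$. The coefficient sequence of each average on the right has $\ell^1$ norm at most $1$ and $\ell^2$ norm at most $\ell^{-1/2}$. Expanding the product and using Young's inequality gives $\sum_l|\omega_l|^2\le4^{q+1}/\ell$. With $\gamma=2(q+1)4^{q+1}$, the Cauchy--Schwarz inequality yields
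\begin{equation}\label{eq:growth}
|e_k|^2\le\gamma s_k/k,\qquad s_{k+1}\le(1+\gamma/k)s_k\qquad(k\ge q+1).
\end{equation}
For $0\le j\le m$, the sequence $(e_{k+j}-e_k)_{k<m}$ is a combination of the sequences $(v_i\lambda_i^k)_{k<m}$ with $i\ge1$, so it is orthogonal to $e$. Hence $s_{m+j}-s_j\ge s_m$. By \eqref{eq:growth} and convexity,
\[
s_j\le s_{m+j}-s_m\le\{\exp(\gamma j/m)-1\}s_m\le\exp(\gamma)\,js_m/m .
\]
For $q+1\le k<m$, \eqref{eq:growth} now gives $|e_k|^2\le\gamma\exp(\gamma)s_m/m$. For $k\le q$ the same bound follows from $|e_k|^2\le s_{q+1}$.

\emph{Step 2: reflecting the other roots.} We use the familiar all-pass reflection of a root in the unit circle. Identify a sequence $u$ with the polynomial $u(z)=\sum_{k<m}u_kz^k$, put $z_i=\bar\lambda_i$, and let $\dagger$ denote the conjugate transpose. Let
\[
\cU=\{u:\ v_i^\dagger u(z_i)=0,\ 1\le i\le q\}.
\]
Then $e$ is the element of $\cU$ that represents the functional $u\mapsto v_0^\dagger u(1)$ on $\cU$. Suppose that $|z_1|>1$. If $v_1=0$ the root can be dropped. Otherwise let $\Pi_1$ be the orthogonal projection on $v_1$, and put
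\[
\Theta(z)=I_S-\Pi_1+\frac{1-\bar z_1z}{z-z_1}\,\Pi_1 .
\]
This matrix is unitary for $|z|=1$. Multiplication by $\Theta$ therefore maps the polynomials of degree below $m$ with $v_1^\dagger u(z_1)=0$ isometrically onto those with $v_1^\dagger u(1/\bar z_1)=0$. By \eqref{eq:generic}, $\Theta$ is finite and invertible at $1,z_2,\dots,z_q$. Thus $\Theta\cU$ is defined by
\[
v_1^\dagger u(1/\bar z_1)=0,\qquad v_i^\dagger\Theta(z_i)^{-1}u(z_i)=0\quad(i\ge2),
\]
and $\Theta e$ represents $u\mapsto v_0^\dagger\Theta(1)^{-1}u(1)$ on $\Theta\cU$. So $\Theta e$ is a residual of the same form, with the same norm, in which $z_1$ is replaced by $1/\bar z_1$. Condition \eqref{eq:generic} is preserved.

The Fourier coefficients of $(z-z_1)/(1-\bar z_1z)$ on the unit circle have absolute sum $1+2/|z_1|\le3$. Since $e=\Theta^{-1}(\Theta e)$, it follows that $\max_k|e_k|\le4\max_k|(\Theta e)_k|$. After at most $q$ reflections Step 1 applies, and the lemma holds with $C_q=16^q\gamma\exp(\gamma)$.
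\end{proof}

The next proof uses Stein's method with the Ornstein--Uhlenbeck semigroup, as in \cite{gotze}, and a random splitting argument for leverages taken from \cite{cohen}.

\begin{Lemma}\label{le:tv}
Let $\ep=(\ep_1,\dots,\ep_b)'$ satisfy Assumption 1.B. Let $O=(O_1,O_0)$ be a $b\times p$ matrix with orthonormal columns, and let $u_i'$ be the $i$th row of the $b\times d$ matrix $O_1$. If $Z\sim N(0,I_d)$ is independent of $\ep$, the total variation distance between $(O_1'\ep,O_0'\ep)$ and $(Z,O_0'\ep)$ is at most $8p\kappa^2\max_i|u_i|$.
\end{Lemma}
\begin{proof}
Let $o_i'$ be the $i$th row of $O$. Take a smooth, compactly supported $\varphi$ on $\RR^d\times\RR^{p-d}$ with $|\varphi|\le1$. Define
\[
\varphi_t(x,y)=E\varphi\big(e^{-t}x+\sqrt{1-e^{-2t}}\,Z,\,y\big),\qquad \psi=\int_0^\infty\nabla_x\varphi_t\,dt .
\]
The function $\psi$ is smooth with bounded derivatives. Gaussian integration by parts gives $|\nabla_x\varphi_t|\le e^{-t}(1-e^{-2t})^{-1/2}$, so $|\psi|\le\pi/2\le2$. Since $\partial_t\varphi_t=\Delta_x\varphi_t-x'\nabla_x\varphi_t$,
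\[
E\varphi(Z,O_0'\ep)-E\varphi(O'\ep)=E\{\operatorname{div}_x\psi(O'\ep)-\ep'O_1\psi(O'\ep)\}.
\]
Let $\rho_i=-f_i'(\ep_i)/f_i(\ep_i)$. Integration by parts and $\sum_io_iu_i'=(I_d,0)'$ give $E\operatorname{div}_x\psi(O'\ep)=\sum_iE\{\rho_iu_i'\psi(O'\ep)\}$. The difference of expectations therefore equals
\begin{equation}\label{eq:stein}
\sum_iE\{g_i\chi_i(\ep_i)\},\qquad g_i=\rho_i-\ep_i,\qquad \chi_i(x)=E\,u_i'\psi\Big(o_ix+\sum_{l\ne i}o_l\ep_l\Big).
\end{equation}
Note that $Eg_i=Eg_i\ep_i=0$, $Eg_i^2\le\kappa$ and $\kappa\ge1$.

For a set $I$ of indices not containing $i$, let $c_i(I)$ be the smallest Euclidean norm of coefficients $\beta$ with $\sum_{l\in I}\beta_lo_l=o_i$, and let $c_i(I)=\infty$ if there are none. Suppose that $I$ and $J$ are disjoint sets of this kind with finite values, attained by $\beta$ and $\tilde\beta$. Each derivative in $x$ can be written as a combination of derivatives in the $\ep_l$, using $I$ for the first derivative and $J$ for the second. Integrating by parts,
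\[
\frac{d^2\chi_i}{dx^2}(x)=E\Big\{u_i'\psi\Big(o_ix+\sum_{l\ne i}o_l\ep_l\Big)\sum_{l\in I}\beta_l\rho_l\sum_{l\in J}\tilde\beta_l\rho_l\Big\},
\]
and the right side is at most $2\kappa|u_i|c_i(I)c_i(J)$ in absolute value. Taylor's formula and $E|g_i|\ep_i^2\le\kappa$ give $|Eg_i\chi_i(\ep_i)|\le\kappa^2|u_i|c_i(I)c_i(J)$. We also have $|Eg_i\chi_i(\ep_i)|\le2\kappa^{1/2}|u_i|$. So for any disjoint $I$ and $J$ not containing $i$,
\begin{equation}\label{eq:split}
|Eg_i\chi_i(\ep_i)|\le2\kappa^2|u_i|\big[\min\{1,c_i(I)^2\}+\min\{1,c_i(J)^2\}\big].
\end{equation}

Let $\mathcal I$ be a uniformly random subset of $\{1,\dots,b\}$. Apply \eqref{eq:split} with $I=\mathcal I\setminus\{i\}$ and $J=\mathcal I^c\setminus\{i\}$. In the submatrix of $O$ with rows $I\cup\{i\}$, the leverage of row $i$ is the smallest squared norm of coefficients that represent $o_i$ by these rows. It equals $\ell_i=c_i(I)^2/\{1+c_i(I)^2\}$, read as $1$ if $c_i(I)=\infty$. Hence $\min\{1,c_i(I)^2\}\le2\ell_i$. The event $\{i\in\mathcal I\}$ has probability $1/2$ and is independent of $\ell_i$, and the leverages of a matrix sum to its rank. Therefore
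\[
\sum_iE\ell_i=2E\sum_{i\in\mathcal I}\ell_i\le2p .
\]
The same holds for $J$. Averaging \eqref{eq:split} over $\mathcal I$ bounds \eqref{eq:stein} in absolute value by $16p\kappa^2\max_i|u_i|$. The total variation distance is half the supremum over $\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:robust}]
By Lemma \ref{le:structure}, the decision is a randomized function of $(\bH,\bD)$, and this pair is a function of $(\bE O_1,\bE O_0)$. Replace $\bE O_1$ by a standard Gaussian matrix independent of $\bE O_0$. By parts (a) and (b) of that lemma, the conditional law of $\bD$ given $\bH$ is then invariant under $\cO$. The exchangeability argument of \ref{app:exact} shows that the rejection probability becomes exactly $\alpha$.

By Lemma \ref{le:flat}, applied to $O_1v$ for unit vectors $v$, every row of $O_1$ has norm at most $(C_q/m)^{1/2}$. The blocks are independent, so by Lemma \ref{le:tv} the replacement changes the joint law by at most $8p\kappa^2N(C_q/m)^{1/2}$ in total variation.
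\end{proof}

\section{Proof of Theorem \ref{th:consistent}.}
We use two standard facts. First, let $\Delta$ be the $N\times N$ first-difference matrix, with ones on the diagonal and $-1$ just below it. Its singular values are
\begin{equation}\label{eq:sv}
2\sin\frac{(2k-1)\pi}{4N+2},\qquad k=1,\dots,N.
\end{equation}
Second, if $\Xi$ is a fixed matrix such that $M\Xi$ has full column rank, and $Z$ is a standard Gaussian matrix of the same size, then for $R$ uniform on $\cO$,
\begin{equation}\label{eq:haar}
R\,\Xi\stackrel{d}{=}P_H\Xi+MZ(Z'MZ)^{-1/2}(\Xi'M\Xi)^{1/2}.
\end{equation}
Below, $c$ and $C$ are positive constants that do not depend on $N$ or $b$.

\emph{Step 1: given the knots, the levels are nondegenerate.} Take $x=(x_1',\dots,x_N')'\in\RR^{Nd}$. On each window $jb-p<\tau\le jb$, let $y_\tau$ follow the solution of $\delta(L)y=0$ whose last $d$ values in the window are $x_j$. Put $y_\tau=0$ elsewhere. The windows are disjoint and $|y|\le C|x|$, so $v=(a_\tau(L)y_\tau/\sigma_\tau)_{\tau\le n}$ satisfies $|v|\le C|x|$. Adding $v$ to the innovations leaves all knots unchanged and increases $\sum_jx_j'U_j$ by $|x|^2$. By the Cauchy--Schwarz inequality, the conditional variance of $\sum_jx_j'U_j$ given the knots is at least $|x|^4/|v|^2\ge c|x|^2$. Thus $\bU$ is conditionally Gaussian with covariance matrix at least $cI_{Nd}$. In particular $M\bU$ and $M\bD$ have rank $d$ almost surely.

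\emph{Step 2: $\VR\to\infty$.} Choose a season $s$ such that $\delta$ does not divide $a_s$, and let $\tau_j$ be the last date of that season in block $j$. Since $\deg a_s\le p-S$, the variable $a_s(L)Y_{\tau_j}$ involves only the last $p$ observations of the block. Hence, for fixed vectors $u$ and $\tilde u$,
\[
u'U_j+\tilde u'K_j=\sigma_s\ep_{\tau_j}.
\]
If $u$ were zero, $a_s(L)$ would annihilate every solution of $\delta(L)y=0$. As $\delta$ has simple roots, it would then divide $a_s$. So $u\ne0$, and $\|M\bU u\|^2\le\sigma_s^2\sum_j\ep_{\tau_j}^2=O_p(N)$.

By Step 1, the conditional covariance matrix of $M\bD u$ is at least $cM\Delta\Delta'M$. By \eqref{eq:sv}, at least $N/2$ singular values of $\Delta$ are not smaller than $1$. So this covariance matrix has at least $N/2-2q$ eigenvalues not smaller than $c$, and $\|M\bD u\|^2\to\infty$ in probability. Consequently $\VR\ge N\|M\bD u\|^2/\|M\bU u\|^2\to\infty$ in probability.

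\emph{Step 3: $\VR^*=O_p(1)$.} Condition on the data. By Lemma \ref{le:structure} and \eqref{eq:haar}, we may write
\[
\bD^*=P_H\bD+MZ\Gamma,\qquad \bU^*=\bar{\bU}+\Delta^{-1}MZ\Gamma,
\]
where $\Gamma$ is an invertible $d\times d$ matrix and $\bar{\bU}=\bm 1U_0'+\Delta^{-1}P_H\bD$ is fixed. Let $M_1$ be the projection on the orthogonal complement of the columns of $\bH$ and $\bar{\bU}$, and put $\Omega=M_1\Delta^{-1}M$. Since $M_1\le M$, we have $\bU^{*\prime}M\bU^*\ge\Gamma'Z'\Omega'\Omega Z\Gamma$. Therefore
\[
\VR^*\le N\tr\{(Z'\Omega'\Omega Z)^{-1}Z'MZ\}.
\]
The matrix $\Omega$ differs from $\Delta^{-1}$ by a matrix of rank at most $4q+d$. By \eqref{eq:sv}, its $d$ largest singular values are at least $cN$ for large $N$. Hence $Z'\Omega'\Omega Z\ge c^2N^2\tilde Z'\tilde Z$ for a standard Gaussian $d\times d$ matrix $\tilde Z$. As $\tr(Z'MZ)=O_p(N)$, the claim follows, with bounds that do not depend on the data.

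By Steps 2 and 3, $\VR$ exceeds all $B$ bootstrap values with probability tending to one.\qed

\section{Proofs of Proposition \ref{pr:fclt} and Theorem \ref{th:power}.}\label{app:power}
Write $F^\infty=\lim_kF^k$ and $F_{22}^\infty=\lim_kF_{22}^k$. The convergence is geometric, and these limits have ranks $d+r$ and $r$. A vector $y$ fixed by $F'$ gives the constant sequence $(G'y)_{k<m}$ in $\cE$. By the injectivity noted in \ref{app:exact}, $F^\infty G$ has rank $d+r$, and likewise $F_{22}^\infty G_2$ has rank $r$. In the coordinates $\cS\oplus\cS^\perp$,
\begin{equation}\label{eq:longrun}
F^\infty G=\begin{pmatrix}C_\parallel&C_\perp\\ *&0\end{pmatrix},\qquad\text{so that}\quad\operatorname{rank}C_\perp=d .
\end{equation}
Moreover, under $P_n$,
\begin{equation}\label{eq:bn}
\sup_{t\le T}E|\xi_t-\sqrt T\,F^\infty G\,w_n(t/T)|^2=O(1).
\end{equation}

\begin{Lemma}\label{le:lr}
The statistic $\Lambda_n$ is regular with limit $\Lambda(W)=\int(AW)'dW-\frac12\int|AW|^2$ for a constant matrix $A$, and $Q_n$ is contiguous to $P_n$. This also holds if all $h_\tau$ are divisible by $\delta$. If some $h_\tau$ is not, the conditional law of $\Lambda(W)$ given $\cG$ almost surely has no atoms.
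\end{Lemma}
\begin{proof}
With $g_\tau=-h_\tau(L)Y_\tau/\sigma_\tau$,
\begin{equation}\label{eq:lr}
\Lambda_n=\frac1T\sum_{\tau=1}^ng_\tau\frac{\phi_\tau(L)X_\tau}{\sigma_\tau}-\frac1{2T^2}\sum_{\tau=1}^ng_\tau^2 .
\end{equation}
Let $J$ map a state to the vector $(-h_\tau(L)y_\tau/\sigma_\tau)_{1\le\tau\le S}$, where $y$ continues from that state under the null equation with zero innovations. Put $A=JF^\infty G$. By \eqref{eq:bn}, each $g_\tau$ in year $t$ equals the corresponding entry of $\sqrt T Aw_n((t-1)/T)$ plus a term that is determined before time $\tau$ and has bounded second moment. These terms contribute $o_p(1)$ to \eqref{eq:lr}. Regularity follows from the joint convergence of $(w_n,\int w_n(t-)\,dw_n(t)')$ to $(W,\int W\,dW')$; see \cite{cw}. By Girsanov's theorem, $\exp\Lambda(W)$ is the density of an Ornstein--Uhlenbeck process, so it has mean one. Le Cam's first lemma \cite[Chapter 6]{vdv} gives contiguity.

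By \eqref{eq:longrun}, $F^\infty G$ maps $\cS^\perp$ onto $\RR^d\times\{0\}$. The continuations of these states are the solutions of $\delta(L)y=0$. If some $h_\tau$ is not divisible by $\delta$, there is therefore a unit vector $u\in\cS^\perp$ with $Au\ne0$. For $k=1,\dots,r+1$, let $\psi_k(t)=\sqrt2\sin(k\pi t)/(k\pi)$ and $x_k=\int\dot\psi_k\,d(u'W)$. The vector $x$ is standard normal and independent of $\bar W=W-u\sum_kx_k\psi_k$. Given $\bar W$, conditioning on $\cG$ imposes at most $r$ linear restrictions on $x$. It leaves $x$ nondegenerate Gaussian on an affine space of positive dimension. Given $\bar W$, $\Lambda(W)$ is a quadratic polynomial in $x$. Since $\psi_k(0)=\psi_k(1)=0$, its quadratic part is $-\frac12|Au|^2\int(\sum_kx_k\psi_k)^2$, which is negative definite. So its conditional law has no atoms.
\end{proof}

Let the columns of $c_\parallel$ and $c_\perp$ be the constant sequences $(m^{-1/2}v)_{k<m}$, where $v$ runs through the chosen bases of $\cS$ and $\cS^\perp$. Then $w_{n,\parallel}(j/N)'$ is $N^{-1/2}$ times the sum of the first $j$ rows of $\bE c_\parallel$, and similarly for $w_{n,\perp}$. For a function $g$ on $[0,1]$, put $[g]=N^{-1/2}(g(j/N))_{1\le j\le N}$.

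\begin{Lemma}\label{le:design}
Under $P_n$, as $N,m\to\infty$:
\begin{enumerate}
\item[(a)] $\Pi c_\parallel=c_\parallel$ and $\Pi c_\perp\to0$;
\item[(b)] if each of $g$ and $\tilde g$ is an indicator $1_{[0,t]}$ or a coordinate of $w_n$, then
\[
[g]'P_H[\tilde g]=\Big(\int gw_{n,\parallel}\Big)'\Big(\int w_{n,\parallel}w_{n,\parallel}'\Big)^{-1}\Big(\int\tilde gw_{n,\parallel}\Big)+o_p(1),
\]
where the leading term is zero if $r=0$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Decompose $\RR^q$ into the fixed space of $F_{22}'$ and its stable space, on which $F_{22}'^k$ decays geometrically.

(a) In $\cE_0$, the fixed space gives exactly the constant sequences with values in $\cS$. This proves the first claim. A vector $y$ in the stable space gives a sequence with $\ell^1$ norm at most $C|y|$ and $\ell^2$ norm at least $c|y|$, uniformly in $m$. The cosine of its angle with any constant sequence is thus $O(m^{-1/2})$. Hence the two parts of $\cE_0$ are asymptotically orthogonal. The columns of $c_\perp$ are orthogonal to the first part and asymptotically orthogonal to the second, so $\Pi c_\perp\to0$.

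(b) By Lemma \ref{le:structure}(a), the column space of $\bH$ is spanned by three groups of columns.
\begin{itemize}
\item The columns $(y'K_{j-1})_j$ with $y$ in the fixed space. After a change of basis and division by $\sqrt T$, their $j$th row is $w_{n,\parallel}((j-1)/N)'+O(T^{-1/2})$.
\item The columns $(y'K_{j-1})_j$ with $y$ in the stable space. For $j\ge2$, their $j$th row is a fixed linear function of the innovations of block $j-1$, up to an error whose second moment tends to zero uniformly in $j$. Its covariance matrix has a positive definite limit. The first row is constant.
\item The columns of $\bE O_0$, whose $j$th row is standard normal and depends only on block $j$.
\end{itemize}
By the law of large numbers, the Gram matrix of the last two groups, divided by $N$, has a positive definite block-diagonal limit. If $(x_j)$ is a column of either of these groups, then $N^{-1}\sum_jx_jg(j/N)\to0$ in probability for every fixed step function $g$. The process $w_n$ is tight with continuous limits, so approximation by step functions and the Cauchy--Schwarz inequality extend this to the coordinates of $w_n$ and to the columns of the first group. Thus the full normalized Gram matrix is asymptotically block diagonal, and the last two groups are asymptotically orthogonal to $[g]$ and $[\tilde g]$. Since $\int W_\parallel W_\parallel'$ is almost surely positive definite, the formula follows.
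\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:fclt}]
By \ref{app:exact}, each replicate has the same law as the data. So the $B+1$ processes are jointly tight with continuous limits, and it suffices to find their finite-dimensional limits along block ends. By Lemmas \ref{le:structure} and \ref{le:design}(a), $R\bE c_\parallel=\bE c_\parallel$ for all $R\in\cO$. Hence $w_{n,\parallel}^{(i)}=w_{n,\parallel}$ at block ends, and these values are functions of $\bH$.

Put $Z_0=\bE(I-\Pi)c_\perp$. This matrix is independent of $\bH$, and its rows are iid Gaussian with covariance tending to $I_{S-r}$. We have $R\bE c_\perp=\bE\Pi c_\perp+RZ_0$, and the first term contributes $o_p(1)$ to normalized partial sums by Lemma \ref{le:design}(a). Apply \eqref{eq:haar} to $Z_0$ with independent standard Gaussian matrices $Z_1,\dots,Z_B$. Since $Z_i'MZ_i/N\to I_{S-r}$ in probability for $i=0,\dots,B$, we may write, with $f_t=[1_{[0,t]}]$,
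\[
w_{n,\perp}(t)=Z_0'f_t+o_p(1),\qquad w_{n,\perp}^{(i)}(t)=Z_0'P_Hf_t+Z_i'Mf_t+o_p(1).
\]
Given $\bH$, the leading terms are jointly centered Gaussian. Up to $o(1)$, the covariance between times $s$ and $t$ is $\min(s,t)I_{S-r}$ within a process and $(f_s'P_Hf_t)I_{S-r}$ between two different processes. By Lemma \ref{le:design}(b), jointly with $w_{n,\parallel}\Rightarrow W_\parallel$, the number $f_s'P_Hf_t$ converges in law to $\langle1_{[0,s]},\mathcal P1_{[0,t]}\rangle$, where $\mathcal P$ is the projection in $L^2[0,1]$ on the coordinates of $W_\parallel$. The limit can therefore be represented as
\[
W^{(i)}_\parallel=W_\parallel,\qquad W_\perp^{(i)}(t)=\int\mathcal P1_{[0,t]}\,dW_\perp+\int(I-\mathcal P)1_{[0,t]}\,d\hat W_i,
\]
with $\hat W_1,\dots,\hat W_B$ independent standard Brownian motions, independent of $W$. These are conditionally independent copies of $W$ given $\cG$.
\end{proof}

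\begin{proof}[Proof of Theorem \ref{th:power}]
Let $\cT$ be regular with limit $\Psi$. Under $P_n$, each pair $(w_n^{(i)},\cT_i^*)$ has the same law as $(w_n,\cT)$. In any joint subsequential limit of these pairs, the second component of each pair is therefore almost surely $\Psi$ of the first. By Proposition \ref{pr:fclt}, for every fixed number of replicates,
\begin{equation}\label{eq:joint}
(w_n,\cT,\cT_1^*,\dots,\cT_B^*)\Rightarrow(W,\Psi(W),\Psi(W^{(1)}),\dots,\Psi(W^{(B)})).
\end{equation}

(i) We use the argument of \cite{hoeffding}. Let $\Phi$ be the distribution function of $\Psi(W)$, and $\Phi_n(x)=P^\circ(\cT^*\le x)$. When $r=0$, \eqref{eq:joint} with two replicates gives $E\Phi_n(x)\to\Phi(x)$ and $E\Phi_n(x)^2\to\Phi(x)^2$. Hence $\Phi_n(x)\to\Phi(x)$ in probability, uniformly in $x$ because $\Phi$ is continuous. If $B\to\infty$, the empirical distribution function of the replicates also converges uniformly to $\Phi$ in probability. The bootstrap $p$-value is then $1-\Phi(\cT)+o_p(1)$, and $\Phi(\cT)$ is asymptotically uniform. This proves both claims under $P_n$. Contiguity transfers them to $Q_n$.

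(ii) By Lemma \ref{le:lr}, $\Lambda_n$ is regular with a continuously distributed limit. The Neyman--Pearson test therefore agrees with $1\{\Lambda_n>c_\alpha\}$ with probability tending to one, under $P_n$ and hence under $Q_n$. Apply (i).

(iii) Put $W^{(0)}=W$ and $\ell_i=\exp\Lambda(W^{(i)})$. These variables are exchangeable with mean one, and by Lemma \ref{le:lr} they are almost surely distinct. Let $k=\alpha(B+1)$. By \eqref{eq:joint} and Le Cam's third lemma \cite[Chapter 6]{vdv}, the power converges to
\[
E\big[\ell_0\,1\{\ell_0\text{ is among the }k\text{ largest}\}\big]=\frac{E[\text{sum of the }k\text{ largest }\ell_i]}{B+1}.
\]
Since $k<B+1$, the average of the $k$ largest values strictly exceeds the average of all $B+1$. The limit is therefore greater than $k/(B+1)=\alpha$.

(iv) By \eqref{eq:longrun} and \eqref{eq:bn}, $U_j/\sqrt T=C_\parallel w_{n,\parallel}(j/N)+C_\perp w_{n,\perp}(j/N)$ up to an error with second moment $O(1/T)$. Let $\tilde W_\perp$ be the $L^2$ residual of $W_\perp$ on $W_\parallel$. Lemma \ref{le:design}(b) gives, jointly with $w_n\Rightarrow W$,
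\[
\frac{\bU'M\bU}{NT}\Rightarrow C_\perp\Big(\int\tilde W_\perp\tilde W_\perp'\Big)C_\perp' .
\]
By \eqref{eq:block}, $M\bD=M\bE\Upsilon$, where the $k$th block of the $b\times d$ matrix $\Upsilon$ is the transpose of the first $d$ rows of $F^kG$. Geometric convergence gives $\Upsilon/\sqrt m=c_\parallel C_\parallel'+c_\perp C_\perp'+o(1)$. By Lemma \ref{le:design}(a), $(I-\Pi)\Upsilon/\sqrt m=c_\perp C_\perp'+o(1)$. Now $M\bE\Pi=0$, and $\bE(I-\Pi)$ is independent of $M$. So, given $\bH$, $\bD'M\bD/m$ is a Wishart matrix with between $N-2q$ and $N$ degrees of freedom and scale tending to $C_\perp C_\perp'$. Hence $\bD'M\bD/T\to C_\perp C_\perp'$ in probability. The claim follows with $V=(C_\perp C_\perp')^{-1/2}C_\perp W_\perp$.
\end{proof}

\section{Proof of Proposition \ref{pr:hegy}.}
Put $u_\tau=Y_\tau-Y_{\tau-2}$, $s_\tau=Y_\tau+Y_{\tau-1}$, $\tilde s_\tau=Y_\tau-Y_{\tau-1}$ and $v=1+\sigma^2$. Then $s_\tau=\sum_{i\le\tau}u_i$ and $\tilde s_\tau=\sum_{i\le\tau}(-1)^{\tau-i}u_i$. In \eqref{eq:hegy} the response is $u_\tau+u_{\tau-2}$ and $Y_{1,\tau-1}=2s_{\tau-1}-u_{\tau-1}-u_{\tau-2}$. The other regressors span the same space as $\tilde s_{\tau-1}$ and $x_\tau=(u_{\tau-1},\dots,u_{\tau-k-2})'$. So $t_1$ is the $t$-statistic of $s_{\tau-1}$ in the regression of $u_\tau$ on $s_{\tau-1}$, $\tilde s_{\tau-1}$ and $x_\tau$.

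First let $\rho=1$. The $u_\tau$ are then independent, with variances alternating between $1$ and $\sigma^2$. Computing second moments entry by entry gives
\[
\Big\|\frac1n\sum x_\tau x_\tau'-\frac v2I\Big\|=O_p\Big(\frac{k+2}{\sqrt n}\Big),\qquad
\Big|\sum x_\tau u_\tau\Big|=O_p\big(\sqrt{n(k+2)}\big),
\]
and $|\sum x_\tau s_{\tau-1}|+|\sum x_\tau\tilde s_{\tau-1}|=O_p(n\sqrt{k+2})$. Partialling out $x_\tau$ thus changes $\sum s_{\tau-1}u_\tau$, $\sum\tilde s_{\tau-1}u_\tau$ and $\sum u_\tau^2$ by $o_p(n)$, and the Gram matrix of $(s_{\tau-1},\tilde s_{\tau-1})$ by $o_p(n^2)$. Also $\sum s_\tau\tilde s_\tau=\sum(Y_\tau^2-Y_{\tau-1}^2)=O_p(n)$. With $z_n(t)=s_{\lfloor nt\rfloor}/\sqrt{n/2}$, summation by parts yields
\begin{equation}\label{eq:t1}
t_1=\frac{z_n(1)^2-v}{2\big(v\int z_n^2\big)^{1/2}}+o_p(1).
\end{equation}

The model with $\rho=1$ satisfies Assumption 2, with $p=2$ and $F=I_2$. By Lemma \ref{le:lr}, the model with $\rho=1-2c/n$ is contiguous to it. So \eqref{eq:t1} and the convergence of $\hat c_n$ hold in the latter model too. There, $Y_{2i}$ is a random walk with step variance $\sigma^2$, and $\zeta_i=Y_{2i-1}-Y_{2i}$ satisfies
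\[
\zeta_i=\rho\zeta_{i-1}+\ep_{2i-1}-\sigma\ep_{2i},\qquad E\zeta_i^2\le\frac{v}{1-\rho^2}\le\frac{vn}{2c}\quad(n\ge2c).
\]
Since $s_{2i}=\zeta_i+2Y_{2i}$ and $s_{2i-1}=\zeta_i+Y_{2i}+Y_{2i-2}$, we obtain $\sup_tEz_n(t)^2\le8\sigma^2+2v/c$. Take $\sigma$ small and $c$ large. By Markov's inequality, $z_n(1)^2$ and $\int z_n^2$ then lie below any prescribed positive number with probability at least $1-\eta$, while $1\le v\le2$. On this event the leading term of \eqref{eq:t1} lies below any prescribed negative number. The limit of $\hat c_n$ does not depend on $\sigma$ or $c$, and the proposition follows.\qed

\end{document}
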